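# Optimal Nudges Come in Bursts: A Frequency Cap for the Drift-Diffusion Model at Every Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform with a budget of nudges must decide whether to spread them out or concentrate them. For the single-boundary Drift-Diffusion Model (DDM), existing answers rely on a high-threshold approximation and identify an optimum only for one nudge. We determine the structure of optimal schedules for the exact process at every threshold. Suppose that nudges do not saturate. The probability of acting before a deadline is then maximized by a single burst. Under any reward for earlier action, an optimal schedule with response probability at most 1/2 is also a single burst. Just above 1/2, arbitrarily many bursts can be necessary. Our main result is that their number is always finite. With threshold $u$, horizon $a$ and drift bounded by $M$, every optimal allocation of a divisible budget uses at most $1+\lceil100(M+1/u)^2a\rceil$ sending times, whatever the nudge kernel and the reward. This order is attained. The proof rests on a new convexity property of first-passage probabilities, which holds along an explicit subspace of finite codimension.

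## 1. Introduction

Reminders, advertisements and health interventions all try to move a decision forward in time. Systems that send them usually operate under a frequency cap, which is set by hand or learned from data. It is natural to ask whether a model of the decision itself implies such a cap.

Grivol, Halaburda and Tuzhilin (2026) provide a setting for this question. A user accumulates noisy evidence and acts when it reaches a threshold, and each nudge changes the drift through a kernel. They approximate the law of the action time at high thresholds and use the approximation to compare schedules. They also place a single nudge optimally as the threshold tends to infinity. Optimal schedules of several nudges, and optimality for the exact process, are left open.

The difficulty is that the objective has no closed form and is in general neither convex nor concave. We study its curvature instead of its value. Brownian noise makes a rapid oscillation of the evidence beneficial at second order, because a path near the threshold gets several chances to cross it. We show that this effect dominates all others below an explicit time scale. A schedule with too many sending times leaves room for such an oscillation and can be improved.

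Our contributions are the following.

1. **Hidden convexity** (Theorem 3.2). Expected rewards are convex in the drift along a subspace of finite codimension. One subspace works for all drifts with a given bound, all thresholds above a given level, and all nonincreasing rewards.
2. **Optimal schedules** (Theorems 4.2 and 4.3). Without saturation, the scheduling problem of Grivol et al. reduces to choosing one time. For general rewards and repeated actions, optimal schedules obey an explicit frequency cap.
3. **Saturation** (Theorem 4.4). For a standard class of kernels and an arbitrary increasing response, a cap holds on every window where the response is convex. No burst occurs where it is strictly concave.
4. **Tightness** (Section 5). Neither the order of the cap nor the critical probability 1/2 can be improved.

## 2. Background and Previous Work

The Go/No-Go DDM (Gomez et al., 2007) describes a choice between acting and waiting. In its single-boundary form, a time-varying drift is equivalent to a moving boundary for Brownian motion. Scheduling nudges is therefore a problem of optimizing a boundary.

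### 2.1. Related work

Three lines of research are relevant.

The first concerns derivatives of crossing probabilities. Borovkov and Downes (2010) and Liang and Borovkov (2024) computed the first derivative with respect to the boundary. Liang (2026) obtained derivatives of all orders, with a semi-explicit second derivative at linear boundaries, and used them for approximation. We need the sign of the second derivative, uniformly over Lipschitz boundaries.

The second concerns convexity. Paninski et al. (2004) used log-concavity to fit integrate-and-fire models. Theorem 4.2 is a short application of the stronger inequality of Ehrhard (1983), which does not give the cap. The idea of excluding interior optima by an oscillating second variation appears in the work of Mazari et al. (2022) on logistic equations. We combine that idea with total positivity (Karlin, 1968) and a Carathéodory-type count of atoms.

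The third concerns pulsing. In the aggregate advertising model of Sasieni (1971), optimal spending is even or chatters infinitely fast. Pulses of finite frequency have been obtained by adding fixed and pulsing costs (Hahn & Hyun, 1991) or a filtered S-shaped response (Feinberg, 1992). Wang et al. (2011) optimize input timing for deterministic neurons. Here finitely many pulses arise with a linear response and no cost per pulse.

## 3. Model

Table 1 in the Appendix collects the notation, and all proofs are given there.

Fix a horizon $a>0$ and a threshold $u>0$. Evidence starts at zero and follows $dZ_t=\mu(t)\,dt+dB_t$, where $\mu$ is deterministic and $B$ is a standard Brownian motion. When $Z$ reaches $u$, the user acts and $Z$ returns to zero. Put
$$\tau(\mu,u)=\inf\Big\{t\le a:\ B_t+\int_0^t\mu\ge u\Big\},\qquad \inf\emptyset=\infty .$$
The $k$-th action occurs at time $\tau^k=\tau(\mu,ku)$.

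A *reward* is a nonincreasing function $w:[0,\infty]\to[0,\infty)$ that vanishes after $a$. Deadlines and discounting up to the horizon are examples. Let
$$F_w(\mu;u)=\mathbb E\,w(\tau(\mu,u)).$$
For $\xi\in L^2[0,a]$, let $F_w'(\mu;u)[\xi]$ and $F_w''(\mu;u)[\xi]$ be the first two derivatives of $\varepsilon\mapsto F_w(\mu+\varepsilon\xi;u)$ at zero. We always write $\delta(t)=\int_0^t\xi$ for the resulting change in accumulated evidence.

### 3.1. Main Convexity Result

Take $\mu$ and $w$ smooth for the moment. Let $f(s,x;t)$ be the density of the next action time for a user at distance $x$ from the threshold at time $s$. Write $f(t)=f(0,u;t)$, and define
$$q(s,t)=\lim_{x\downarrow0}\frac{f(s,x;t)}x,\qquad g(s)=\lim_{x\downarrow0}\frac1x\Big(w(s)-\int_s^af(s,x;t)w(t)\,dt\Big).$$
Thus $q$ describes the return to the threshold after a near miss, and $g$ is the marginal cost of that miss. Since $w$ is nonincreasing and nonnegative, $g\ge0$.

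**Proposition 3.1.** *Let $\mu,\xi,w$ be smooth on $[0,a]$, with $w=0$ near $a$. Then $F_w'(\mu;u)[\xi]=\int_0^afg\delta$, and*
$$F_w''(\mu;u)[\xi]=\int_0^ag(t)\left[\int_0^tf(s)q(s,t)\big(\delta(t)-\delta(s)\big)^2ds-\partial_uf(t)\,\delta(t)^2\right]dt.\tag{1}$$

The first-derivative formula is that of Liang and Borovkov (2024). In (1), the kernel $q$ has order $(t-s)^{-3/2}$ near the diagonal, so the first term dominates when $\delta$ oscillates quickly. To quantify this, fix $M>0$ and set
$$\kappa=M+\frac1u,\qquad t_0=\frac u\kappa,\qquad \ell=\frac1{100\kappa^2},\qquad K=\Big\lceil\frac{(a-t_0)^+}{\ell}\Big\rceil .\tag{2}$$
Let $I_j=(t_0+(j-1)\ell,\ t_0+j\ell]$.

**Theorem 3.2.** *Suppose that $\xi\in L^2[0,a]$ satisfies $\int_{I_j}\delta=0$ for $0\le j<K$. Then*
$$F_w''(\mu;u')[\xi]\ge0$$
*for every measurable drift with $|\mu|\le M$, every threshold $u'\ge u$ and every reward $w$.*

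No smoothness is assumed here. If $a\le t_0$, there are no constraints on $\xi$ and the objective is convex. The threshold condition in Theorem 4.2 of Grivol et al. (2026) implies $a\le t_0$.

## 4. Timing Optimization under Kernel Structure

**Definition 4.1.** A *schedule* with budget $\beta>0$ is a nonnegative measure $\nu$ on $[0,a]$ of mass $\beta$. Its atoms are called *bursts*. Its exposure, drift and value are
$$X_\nu(t)=\int h(t-x)\,\nu(dx),\qquad \mu_\nu=\mu_0+\Psi(X_\nu),\qquad V(\nu)=\sum_{k\ge1}\mathbb E_\nu\,w_k(\tau^k).$$

Mass at $a$ has no effect and represents unused budget. We assume the following throughout.

**A1.** The baseline $\mu_0$ and the kernel $h$ are measurable and bounded on $[0,a]$. The kernel vanishes on $(-\infty,0]$, and is not almost everywhere zero on any interval $(0,\varepsilon)$. The response $\Psi$ is $C^1$, with $\Psi'>0$.

**A2.** The rewards $w_k$ are uniformly bounded, and $w_1>0$ on $[0,a)$.

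The kernel may change sign any number of times, so inhibition and fatigue are allowed. Optimal schedules exist (Appendix A.1). The *$J$-nudge problem* restricts $\nu$ to sums of $J$ point masses of size $\beta/J$. The problem $OPT^J_{[0,a]}$ of Grivol et al., posed for the exact process, has $\beta=J$, $\mu_0=0$ and $V(\nu)=P_\nu(\tau^1\le a)$.

We call the response *non-saturating* if $\Psi$ is convex on an interval that contains all attainable exposures. Linear responses are the basic example.

**Theorem 4.2 (One burst).** *Let the response be non-saturating, and let $\nu$ be optimal. Then $\nu$ is a single burst in each of these cases:*

*(i) the objective is $P(\tau^1\le a)$;*

*(ii) the rewards are arbitrary and $P_\nu(\tau^1\le a)\le1/2$.*

Single bursts are feasible in the $J$-nudge problem. Hence, at every threshold, each solution of the exact non-saturating version of $OPT^J_{[0,a]}$ sends all $J$ nudges at the same moment.

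When the user is more likely than not to respond, several bursts may be needed. Our main result limits their number.

**Theorem 4.3 (Frequency cap).** *Let the response be non-saturating, and let $\nu$ be an optimal schedule with $\sup_t|\mu_\nu(t)|<M$. Then $\nu$ is supported on at most*
$$1+K=1+\left\lceil100\Big(M+\frac1u\Big)^2\Big(a-\frac{u^2}{1+Mu}\Big)^+\right\rceil$$
*points.*

In particular, no part of the budget is ever spent continuously. The rewards do not enter the bound, and the kernel and budget enter only through $M$.

The next result allows any response satisfying A1. We say that $h$ has *order $d$* if it solves a homogeneous linear differential equation of order $d$ with constant coefficients on $(0,\infty)$. The kernels $5e^{-s}$ and $5(0.3-s)e^{-s}$ used by Grivol et al. have orders 1 and 2.

**Theorem 4.4 (General response).** *Let $h$ have order $d$, and let $\nu$ be optimal with $\sup_t|\mu_\nu(t)|<M$. For an open interval $I\subset(0,a)$, put $\mathcal X=[\inf_IX_\nu,\sup_IX_\nu]$.*

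*(i) If $\Psi$ is convex on a neighborhood of $\mathcal X$, the support of $\nu$ has at most $d+3+\lceil100\kappa^2|I|\rceil$ points in $I$.*

*(ii) If $\Psi$ is strictly concave on $\mathcal X$ and $h(0+)>0$, then $\nu$ has no burst in $I$.*

For these kernels, continuous nudging can therefore be optimal only where the response saturates. The cap is also stable under indivisibility and slight saturation.

**Corollary 4.5.** *Let $\Psi$ be non-saturating, with $\sup_t|\mu_\nu(t)|<M$ for every schedule. Suppose that $\Psi_n\to\Psi$ locally uniformly and $J_n\to\infty$. Let $\nu_n$ solve the $J_n$-nudge problem with response $\Psi_n$. Then every weak limit point of $(\nu_n)$ is supported on at most $1+K$ points.*

**Remark on populations.** Consider one schedule broadcast to finitely many users who share $h$. Each may have their own baseline, rewards, threshold $u_i\ge u$ and response $\gamma_i\Psi$ with $\gamma_i>0$. If $M$ strictly bounds all their drifts, Theorem 4.3 holds for the total value with the same bound. The proof is unchanged, because the users' perturbations $\delta$ are proportional.

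## 5. Tightness

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $u\ge12$, $1\le T\le u/2$, $a=u+2T$, $\mu_0\equiv1$ and $\Psi(x)=x$. There are a smooth kernel and a reward for the first action, satisfying A1 and A2, such that for all sufficiently small $\beta$ every optimal schedule has at least $c\,T^{3/2}u^{-1/2}$ bursts.*

**Corollary 5.2.** *(i) There are instances with $\kappa^2a$ arbitrarily large in which the bound of Theorem 4.3 is attained up to an absolute factor.*

*(ii) For every $\varepsilon>0$ and $N$, there is an instance with linear response in which every schedule has $P_\nu(\tau^1\le a)\le1/2+\varepsilon$ and every optimal schedule has at least $N$ bursts.*

## 6. Conclusion

In the exact DDM without saturation, optimal schedules have rest periods even when none are imposed. They consist of one burst up to a response probability of one half, and of $O(1+(M+1/u)^2a)$ bursts in general.

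These results concern schedules fixed in advance. This loses nothing when only the first action is rewarded, since the platform observes only silence until then. The cap bounds the number of bursts rather than their minimum separation, and the constant 100 is not optimized. Schedules that adapt to earlier actions are not covered.

## Impact Statement

The results identify conditions under which fewer interruptions serve the platform at least as well as many. Whether a real channel saturates must be measured before they are applied. The objectives studied here do not include the user's welfare.

## A. Proofs

*Table 1.* Notation

| Symbol | Description |
|---|---|
| $\xi,\ \delta$ | Perturbation of the drift and its integral |
| $f,\ q,\ g$ | Passage density, return kernel, cost of a near miss |
| $\kappa,\ t_0,\ \ell,\ K$ | Constants in (2) |
| $F_b(\mu;u)$ | $P(\tau(\mu,u)\le b)$, for $0<b\le a$ |
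| $\mathcal V(\mu)$ | $\sum_kF_{w_k}(\mu;ku)$, so that $V(\nu)=\mathcal V(\mu_\nu)$ |
| $\Phi$ | Standard normal distribution function |

### A.1. Preliminaries

The Cameron–Martin formula gives
$$F_w(\mu;u)=\mathbb E\Big[w(\tau(0,u))\exp\Big(\int_0^a\mu\,dB-\tfrac12\|\mu\|_2^2\Big)\Big].$$
The $n$-th Wiener chaos component of the exponential is a homogeneous polynomial of degree $n$ in $\mu$, with $L^2(P)$ norm $\|\mu\|_2^n/\sqrt{n!}$. So $F_w$ is a power series that converges on all of $L^2[0,a]$ (see also Liang, 2026). Its derivatives are jointly continuous under $L^2$ convergence of $\mu,\xi$ and bounded almost everywhere convergence of $w$.

The law of the drifted path is equivalent to Wiener measure. Hence $\tau$ has no atoms in $[0,a]$, and the running maximum has no atoms. Also $0<F_b<1$, and $F_b$ is strictly increasing in $b$ and strictly decreasing in $u$.

Let $\pi$ be the measure on pairs $(k,b)$ whose $k$-th component is $-dw_k$ on $(0,a]$, including the drop at $a$. Then
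$$\mathcal V(\mu)=\int F_b(\mu;ku)\,d\pi(k,b).\tag{3}$$
The probabilities $P(\tau(0,ku)\le a)$ have Gaussian decay in $k$. So $\mathcal V$ is also an everywhere convergent power series, and (3) can be differentiated under the integral.

Translation is continuous in $L^2$, so $\nu\mapsto\mu_\nu$ is continuous from the weak topology to $L^2$. The set of schedules is weakly compact, and therefore $V$ attains its maximum.

**Lemma A.1.** *The function $\varepsilon\mapsto\Phi^{-1}(F_b(\mu+\varepsilon\xi;u))$ is convex. If $\xi\ne0$ in $L^2[0,b]$, then $\varepsilon\mapsto F_b(\mu+\varepsilon\xi;u)$ is not affine on any interval.*

*Proof.* Ehrhard's inequality states that, for a nondegenerate Gaussian measure $\gamma$ on $\mathbb R^n$, convex sets $A_0,A_1$ and $\lambda\in[0,1]$,
$$\Phi^{-1}\big(\gamma((1-\lambda)A_0+\lambda A_1)\big)\ge(1-\lambda)\Phi^{-1}(\gamma(A_0))+\lambda\Phi^{-1}(\gamma(A_1)).$$
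Apply it to the polyhedra $\{B_t+\int_0^t\mu\le u\text{ for all }t\text{ in a finite grid of }(0,b]\}$, and refine the grid. This shows that $\Phi^{-1}(1-F_b)=-\Phi^{-1}(F_b)$ is concave in $\mu$.

If $\xi\neq0$ in $L^2[0,b]$, then $\delta(t)\ne0$ for some $t\le b$. Hence $F_b(\mu+\varepsilon\xi;u)\to1$ as $\varepsilon\delta(t)\to+\infty$. The function is thus bounded, analytic and nonconstant, so it cannot be affine on an interval. ∎

### A.2. Comparison of passage densities

Let $\mu$ be smooth with $|\mu|\le M$. The distance to the threshold is a Brownian motion with drift $-\mu$. Let $p_\mu(s,x;t,y)$ be its transition density when it is killed at zero.

We use the classical properties of this Dirichlet Green function (Ladyzhenskaya et al., 1968, Chapter IV). For $s<t$ it is smooth in $x,y\ge0$, its derivatives satisfy Gaussian bounds, and $f(s,x;t)=\frac12\partial_yp_\mu(s,x;t,0)$. With $r=t-s$, the reflection principle gives for constant drift $M$
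$$p_M(s,x;t,y)=\sqrt{\frac2{\pi r}}\;e^{M(x-y)-M^2r/2-(x^2+y^2)/(2r)}\sinh\frac{xy}r .$$

**Lemma A.2.** *The ratio $p_\mu(s,x;t,y)/p_M(s,x;t,y)$ is nonincreasing in $x>0$.*

*Proof.* For nonnegative functions, write $\varphi\preceq\chi$ if $\varphi(x')\chi(x)\le\varphi(x)\chi(x')$ whenever $x<x'$. Split $[s,t]$ into $n$ steps of length $\Delta$. Let $c_i\le M\Delta$ be the integral of $\mu$ over step $i$, and define
$$T_c\varphi(x)=\int_0^\infty(2\pi\Delta)^{-1/2}e^{-(x-c-z)^2/(2\Delta)}\varphi(z)\,dz.$$
These operators have three properties.

- $T_c$ preserves $\preceq$. This is the Cauchy–Binet formula, since the ordered $2\times2$ minors of the Gaussian kernel are nonnegative.
- $T_c$ preserves log-concavity, since products and convolutions of log-concave functions are log-concave.
- If $\chi$ is log-concave and $c\le c'$, then $T_c\chi\preceq T_{c'}\chi$. Indeed, the second function is a right translate of the first, which is log-concave.

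Take $\varphi=1_{[y,y+\varepsilon]}$. All iterates are positive, and $\preceq$ is transitive on positive functions. Induction gives
$$T_{c_1}\cdots T_{c_n}\varphi\preceq T_{M\Delta}^n\varphi .$$
The two sides are the probabilities, under drifts $\mu$ and $M$, that the distance is positive at all grid times and ends in $[y,y+\varepsilon]$. Along dyadic grids they converge to the integrals of $p_\mu$ and $p_M$ over that interval, because the running minimum has no atom at zero. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. ∎

**Lemma A.3.** *Let $\Theta(\theta)=\int_0^\infty z^2e^{\theta z-z^2/2}dz$. For $0<s<t$ and $r=t-s$,*
$$\partial_uf(t)\le\Big(M+\frac1u-\frac ut\Big)f(t),\tag{4}$$
$$f(s,x;t)\le q(s,t)\,x\,e^{Mx-x^2/(2r)},\tag{5}$$
$$f(t)\le2\,r^{3/2}\,\Theta\big((2M+u/s)\sqrt r\big)\,f(s)\,q(s,t).\tag{6}$$

*Proof.* Letting $y\downarrow0$ in Lemma A.2 shows that $f(s,x;t)/(xe^{Mx-x^2/(2r)})$ is nonincreasing in $x$. Differentiating at $s=0$, $x=u$ gives (4). Comparing with the limit at $x=0$ gives (5).

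Time reversal gives $p_\mu(0,u;s,y)=p_{\tilde\mu}(0,y;s,u)$, where $\tilde\mu(v)=-\mu(s-v)$. By Lemma A.2, the ratio
$$\frac{p_\mu(0,u;s,y)}{e^{My-y^2/(2s)}\,(s/u)\sinh(uy/s)}$$
is nonincreasing in $y$. Its limit at zero is $2f(s)$. Since $\sinh z\le ze^z$ for $z\ge0$,
$$p_\mu(0,u;s,y)\le2f(s)\,y\,e^{(M+u/s)y}.$$
Insert this bound and (5) into $f(t)=\int_0^\infty p_\mu(0,u;s,y)f(s,y;t)\,dy$. The substitution $y=\sqrt r\,z$ gives (6). ∎

### A.3. Proof of Proposition 3.1

Let $\mathcal L=\partial_s+\frac12\partial_x^2-\mu(s)\partial_x$. For smooth $\varphi$ vanishing near $a$, put
$$\mathcal E\varphi(s,x)=\int_s^af(s,x;t)\varphi(t)\,dt .$$
This is the unique bounded solution of $\mathcal LU=0$ on $x>0$ with boundary value $\varphi$ and terminal value zero. It is smooth up to the boundary with bounded derivatives, since compatibility conditions of all orders hold at $s=a$ (Ladyzhenskaya et al., 1968, Theorem IV.5.2).

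Define $\Lambda\varphi(s)=-\partial_x\mathcal E\varphi(s,0)$, so that $g=\Lambda w$. Since $\partial_x$ commutes with $\mathcal L$, uniqueness gives
$$\partial_x\mathcal E\varphi=-\mathcal E\Lambda\varphi.\tag{7}$$

Set $U=\mathcal Ew$ and
$$U_1=\delta\,\partial_xU+\mathcal E(\delta g),$$
$$U_2=\tfrac12\delta^2\partial_x^2U+\delta\,\partial_x\mathcal E(\delta g)+\mathcal E\big(\delta\Lambda(\delta g)-\tfrac12\delta^2\Lambda g\big).$$
By (7), $U_1$ and $U_2$ vanish at $x=0$. Direct differentiation gives $\mathcal LU_1=\xi\,\partial_xU$ and $\mathcal LU_2=\xi\,\partial_xU_1$. Hence
$$(\mathcal L-\varepsilon\xi\partial_x)(U+\varepsilon U_1+\varepsilon^2U_2)=-\varepsilon^3\xi\,\partial_xU_2 .$$
Itô's formula under drift $\mu+\varepsilon\xi$, stopped at $\tau\wedge a$, now gives
$$F_w(\mu+\varepsilon\xi;u)=(U+\varepsilon U_1+\varepsilon^2U_2)(0,u)+O(\varepsilon^3).$$
As $\delta(0)=0$, the first derivative is $\int fg\delta$. The second derivative is
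$$\int_0^af(s)\big[2\delta\Lambda(\delta g)-\delta^2\Lambda g\big](s)\,ds.\tag{8}$$

Fix $s$ and let $\varphi_s(t)=(\delta(t)-\delta(s))^2g(t)\ge0$. Since $\varphi_s(s)=0$,
$$-\Lambda\varphi_s(s)=\lim_{x\downarrow0}\frac{\mathcal E\varphi_s(s,x)}x=\int_s^aq(s,t)\varphi_s(t)\,dt.$$
In the last equality, Fatou's lemma gives the lower bound and (5) gives the upper bound. Expanding the square in $\varphi_s$ shows that the bracket in (8) equals
$$\int_s^aq(s,t)\varphi_s(t)\,dt+\Lambda(\delta^2g)(s).$$
Finally, (7) gives
$$\int_0^af\,\Lambda(\delta^2g)=-\partial_x\mathcal E(\delta^2g)(0,u)=-\int_0^a(\partial_uf)\,\delta^2g .$$
Tonelli's theorem yields (1). ∎

### A.4. Proof of Theorem 3.2

By Section A.1, we may assume the hypotheses of Proposition 3.1. Indeed, mollification preserves $|\mu|\le M$, and $w$ is a bounded almost everywhere limit of smooth rewards vanishing near $a$. Smooth functions $\xi$ are dense in any closed subspace of $L^2$ of finite codimension.

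Let $f$ be the passage density for threshold $u'$. Since $g\ge0$, it suffices to show that the bracket in (1) is nonnegative for each $t\le a$. By (4),
$$\partial_{u'}f(t)\le(\kappa-u'/t)f(t).$$
This settles the case $t\le u'/\kappa$.

Now let $t>u'/\kappa\ge t_0$, so that $t\in I_j$ for some $1\le j\le K$. Take $s\in I_{j-1}$. Then $t-s\le2\ell$. Since $u'\kappa\ge1$, we have $\ell\le u'/(100\kappa)$, and so $s\ge0.98\,u'/\kappa$. Therefore
$$(2M+u'/s)\sqrt{t-s}\le(2+1/0.98)\sqrt2/10<0.43 .$$
The identity $\Theta(\theta)=\theta+(1+\theta^2)\sqrt{2\pi}\,e^{\theta^2/2}\Phi(\theta)$ gives $\Theta(0.43)<2.61$. By (6),
$$f(s)q(s,t)\ge\frac{f(t)}{5.22\,(t-s)^{3/2}}.$$

We also have $\int_{I_{j-1}}(t-s)^{3/2}ds\le\frac25(2^{5/2}-1)\ell^{5/2}<1.87\,\ell^{5/2}$. Since $\delta$ has mean zero on $I_{j-1}$, Cauchy–Schwarz gives
$$\ell^2\delta(t)^2=\Big(\int_{I_{j-1}}(\delta(t)-\delta(s))\,ds\Big)^2\le1.87\,\ell^{5/2}\int_{I_{j-1}}\frac{(\delta(t)-\delta(s))^2}{(t-s)^{3/2}}\,ds .$$
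As $5.22\times1.87<10$, we conclude that
$$\int_0^tf(s)q(s,t)(\delta(t)-\delta(s))^2ds\ge\frac{f(t)\delta(t)^2}{10\sqrt\ell}=\kappa f(t)\delta(t)^2\ge\partial_{u'}f(t)\,\delta(t)^2 .\qquad∎$$

### A.5. Proofs for Section 4

**A common perturbation.** Let $\nu$ be optimal, with at least $n$ support points. Choose disjoint neighborhoods $E_1,\dots,E_n$ of these points. The signed measures $\eta=\sum_ic_i\,\nu|_{E_i}$ form a space of dimension $n$.

Take $\eta\ne0$ in this space with total mass zero. Then $\nu+\varepsilon\eta$ is a schedule for small $|\varepsilon|$. Put $\xi=\Psi'(X_\nu)X_\eta$, which is bounded and linear in $\eta$. If the response is non-saturating, then
$$\mu_{\nu+\varepsilon\eta}\ge\mu_\nu+\varepsilon\xi\quad\text{on }[0,a]\text{ for small }|\varepsilon|.\tag{9}$$
Increasing the drift makes every action weakly earlier. So whenever (9) holds, the function
$$G(\varepsilon)=\mathcal V(\mu_\nu+\varepsilon\xi)=\int G_{k,b}(\varepsilon)\,d\pi,\qquad G_{k,b}(\varepsilon)=F_b(\mu_\nu+\varepsilon\xi;ku),$$
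has a local maximum at zero.

Call $(k,b)$ *active* if $\xi\ne0$ in $L^2[0,b]$. We claim that the active pairs have positive $\pi$-measure.

We use the theorem of Titchmarsh (1926): if the convolution of two functions in $L^1[0,a]$ vanishes on $[0,a]$, then they vanish almost everywhere on initial intervals whose lengths sum to at least $a$. We have
$$\int_0^tX_\eta=\int_0^th(t-s)\,\eta([0,s])\,ds .$$
If $\xi=0$, then $X_\eta=0$ almost everywhere, and A1 forces $\eta([0,s])=0$ for almost every $s$. As $\eta$ has mass zero, this gives $\eta=0$, a contradiction. So $(1,b)$ is active for all $b$ close to $a$, and A2 proves the claim.

**Proof of Theorem 4.2.** Suppose that $\nu$ has two support points, and take $\eta$ as above. Then $G'(0)=0$ and $G''(0)\le0$. By Lemma A.1, $z_{k,b}=\Phi^{-1}\circ G_{k,b}$ is convex. We show that $z_{k,b}'(0)=0$ for $\pi$-almost every pair.

In case (i), $\pi$ is a point mass, so this follows from $G'(0)=0$.

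In case (ii), $z_{1,a}(0)\le0$, and $z_{k,b}(0)<0$ for every other pair. Hence
$$G_{k,b}''(0)=\Phi'(z_{k,b}(0))\big[z_{k,b}''(0)-z_{k,b}(0)\,z_{k,b}'(0)^2\big]\ge0 .$$
Thus $G''(0)\le0$ forces $z_{k,b}'(0)=0$ for almost every pair other than $(1,a)$. If $(1,a)$ has positive mass, $G'(0)=0$ gives the same conclusion for it.

Zero therefore minimizes almost every $z_{k,b}$. For active pairs it is the only minimizer, since $G_{k,b}$ is not constant on any interval. So $G(\varepsilon)>G(0)$ for all $\varepsilon\ne0$, a contradiction. ∎

**Proof of Theorem 4.3.** Suppose that $\nu$ has $K+2$ support points. Zero total mass and the conditions $\int_{I_j}\delta=0$, $0\le j<K$, are $K+1$ linear equations in $\eta$. Choose a nonzero solution.

For some $\varepsilon_0>0$ we have $|\mu_\nu+\varepsilon\xi|\le M$ whenever $|\varepsilon|\le\varepsilon_0$. By Theorem 3.2, every $G_{k,b}$ is convex on $[-\varepsilon_0,\varepsilon_0]$. By Lemma A.1, it is strictly convex there when $(k,b)$ is active. So $G$ is strictly convex near zero and cannot have a local maximum there. ∎

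**Proof of Theorem 4.4(i).** Write $I=(c_1,c_2)$, and choose the sets $E_i$ inside $I$. The solution space of the differential equation is translation invariant. Hence $h(t-x)=\sum_{i=1}^dA_i(t)C_i(x)$ for $t>x$, with smooth $A_i$ and $C_i$. Impose the following conditions on $\eta$:

- $\eta(I)=0$ and $\delta(c_2)=0$;
- $\int C_i\,d\eta=0$ for $1\le i\le d$;
- $\int_{I_j}\delta=0$ for each $0\le j<K$ such that $I_j$ meets $I$.

These are at most $d+3+\lceil|I|/\ell\rceil$ linear equations. If $I$ contains more support points than this, there is a nonzero solution. For that solution, $X_\eta$, $\xi$ and $\delta$ vanish outside $I$. So all the constraints of Theorem 3.2 hold, and convexity near $\mathcal X$ gives (9). The proof of Theorem 4.3 now gives a contradiction. ∎

**Proof of Theorem 4.4(ii).** Let $R\in L^2[0,a]$ be the gradient of $\mathcal V$ at $\mu_\nu$. The value is nondecreasing in the accumulated drift, so $\int R\xi\ge0$ whenever $\delta\ge0$. Taking $\xi$ to be a difference of normalized indicators of two disjoint intervals shows that $R$ has a nonincreasing version.

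Next take $\xi=1_{(x,a]}$ and $b>x$. The function $\varepsilon\mapsto\Phi^{-1}(F_b(\mu_\nu+\varepsilon\xi;u))$ is convex, nondecreasing and not constant on any interval. Its derivative is therefore positive. By (3) and A2, $\int_x^aR>0$ for every $x<a$. So $R>0$ on $(0,a)$.

Suppose that $\nu$ has an atom at $x\in I$. Moving a little of its mass to any other time cannot increase $V$. Hence $x$ maximizes
$$\varphi(y)=\int_y^ah(t-y)S(t)\,dt,\qquad S=\Psi'(X_\nu)R .$$
The exposure jumps upward at $x$ by $h(0+)\nu(\{x\})$. Strict concavity and the properties of $R$ give $S(x-)>S(x+)$.

The function $h-h(0+)1_{(0,\infty)}$ is Lipschitz on $[-a,a]$, so its contribution to $\varphi$ is $C^1$. It follows that
$$\varphi'(x+)-\varphi'(x-)=h(0+)\big(S(x-)-S(x+)\big)>0 .$$
This is impossible at an interior maximum. ∎

**Proof of Corollary 4.5.** The values under $\Psi_n$ converge to $V$ uniformly over schedules. Every schedule is a weak limit of $J_n$-nudge schedules, and $V$ is weakly continuous. So every limit point of $(\nu_n)$ is optimal for $\Psi$, and Theorem 4.3 applies. ∎

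### A.6. Proofs for Section 5

**Proof of Theorem 5.1.** We make many sending times tie at first order. We then show that the second-order term favors using a fixed fraction of them.

Below, $c$ and $C$ are positive absolute constants, independent of a large absolute constant $A\ge1$. Put
$$L=A\sqrt{u/T},\qquad n=\lfloor T/(3L)\rfloor,\qquad b_j=a-3L(n-j)\quad(0\le j\le n).$$
Then $b_0\ge u+T$. If $n=0$, then $T^{3/2}u^{-1/2}<3A$ and the claim is trivial. So assume $n\ge1$. It suffices to find $cn$ bursts.

*Step 1: the kernel and the rewards.* Fix a smooth $H_1:\mathbb R\to[0,1]$ that is positive exactly on $(0,2)$ and equals 1 on $[1/2,3/2]$. Put $H(s)=H_1(s/L)$ and $h=H'$.

Fix a smooth $\omega$ that equals 1 on $(-\infty,-1]$, decreases strictly on $[-1,0]$ and vanishes on $[0,\infty)$. Put $\omega_j(t)=\omega(t-b_j)$ for $1\le j\le n$. Proposition 3.1, used with horizon $a+1$, applies to these rewards.

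At drift 1,
$$f(t)=\frac{u\,e^{-(u-t)^2/(2t)}}{\sqrt{2\pi t^3}},\qquad q(s,s+r)=\frac{e^{-r/2}}{\sqrt{2\pi r^3}} .$$
The derivative $(\log f)'(t)=(u^2-3t)/(2t^2)-1/2$ is at least $-7/16$ on $(0,2u]$, and is negative for $t\ge u$. Hence
$$f(t-r)\,q(t-r,t)\le f(t)\,r^{-3/2}e^{-r/16}\qquad(0<r<t\le a).\tag{10}$$

Passage is certain on an infinite horizon, so the function $g$ associated with $\omega_j$ is
$$g_j(s)=\int_0^\infty\big(\omega_j(s)-\omega_j(s+r)\big)q(s,s+r)\,dr .$$
It is a fixed function of $b_j-s$. It vanishes for $s\ge b_j$, and satisfies $0<g_j(s)\le Ce^{-(b_j-s)/2}$ for $s<b_j$. As $f$ decreases on $[b_j-1,b_j]$, we have $m_j:=\int fg_j\ge cf(b_j)$. The probability density $\rho_j=fg_j/m_j$ therefore satisfies
$$\rho_j(t)\le Ce^{-(b_j-t)/16}\,1_{\{t<b_j\}}.\tag{11}$$

*Step 2: exact ties.* Let $\varphi_j(x)=\int H(t-x)\rho_j(t)\,dt$. This function is continuous and vanishes for $x\ge b_j$. By (11), $\varphi_j(x)\le Ce^{-(b_j-x-2L)/16}$. For large $A$, (11) thus gives
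$$\varphi_j(b_j-3L/2)\ge\tfrac12,\qquad 2\sum_{j>i}\varphi_j(x)\le\tfrac12\quad\text{for }x\le b_i .$$
By the intermediate value theorem, we can choose $\lambda_n,\dots,\lambda_1\in(0,2]$ in this order so that
$$\max_{[b_{i-1},b_i]}\ \sum_{j\ge i}\lambda_j\varphi_j=1\qquad(1\le i\le n).$$

Set $w_1=\sum_j\lambda_j\omega_j/m_j$, $\rho=\sum_j\lambda_j\rho_j$ and $\varphi=\sum_j\lambda_j\varphi_j$. Then $\varphi\le1$ on $[0,a]$. The set $\Gamma=\{\varphi=1\}$ lies in the union of the open cells $(b_{i-1},b_i)$, and it meets each cell.

By Section A.1 and Proposition 3.1, uniformly over probability measures $\sigma$ on $[0,a]$,
$$V(\beta\sigma)=\mathcal V(1)+\beta\int\varphi\,d\sigma+\tfrac12\beta^2Q(\sigma)+O(\beta^3).\tag{12}$$
Here $Q(\sigma)=F_{w_1}''(1;u)[X_\sigma]$ is weakly continuous. The remainder may depend on the instance.

*Step 3: the second-order term.* Let $\sigma$ be supported on $\Gamma$, with mass $\sigma_i$ in cell $i$. Split $\delta(t)=\int H(t-x)\,\sigma(dx)$ into the contributions $\delta_i$ of the cells. Then
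$$0\le\delta_i\le\sigma_i,\qquad|\delta_i'|\le C\sigma_i/L,\qquad\int\rho\,\delta_i=\sigma_i .$$
Each $\delta_i$ is supported in $D_i=[b_{i-1},b_i+2L]$, and no point lies in more than two of these intervals. By (11), $\int_{D_i}\rho\le C$.

Put $\Sigma=\sum_i\sigma_i^2$. Using Cauchy–Schwarz for the lower bound, we get $c\Sigma\le\int\rho\delta^2\le C\Sigma$. On $[b_0,a]$, the ratio $\partial_uf/f=1+1/u-u/t$ lies between $T/(2u)$ and $3T/u$. So the subtracted term in (1) lies between $c(T/u)\Sigma$ and $C(T/u)\Sigma$.

For the positive term in (1), use (10) and $(\delta(t)-\delta(t-r))^2\le r\int_0^r\delta'(t-v)^2dv$. Together with (11), they bound that term by
$$C\int\rho(t)\int_0^\infty\delta'(t-v)^2e^{-v/32}\,dv\,dt\le C\int\delta'(s)^2\sum_je^{-|b_j-s|/32}\,ds\le\frac{C\Sigma}{L^2}=\frac C{A^2}\cdot\frac Tu\,\Sigma .$$
The second inequality holds because the sum over $j$ has integral at most $C$ on each $D_i$. For large $A$ we obtain
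$$-C\,\frac Tu\,\Sigma\le Q(\sigma)\le-c\,\frac Tu\,\Sigma.\tag{13}$$

*Step 4: small budgets.* Let $\sigma^\circ$ put mass $1/n$ at one point of $\Gamma$ in each cell. Let $\beta\sigma_\beta$ be any optimal schedule. Comparing it with $\beta\sigma^\circ$ in (12), and using $\varphi\le1$, gives
$$\int\varphi\,d\sigma_\beta\ge1-O(\beta),\qquad Q(\sigma_\beta)\ge Q(\sigma^\circ)-O(\beta).$$
So every weak limit point $\sigma$, as $\beta\downarrow0$, is supported on $\Gamma$ and has $Q(\sigma)\ge Q(\sigma^\circ)$. By (13), $\sum_i\sigma_i^2\le C/n$. By Cauchy–Schwarz, $\sigma$ charges at least $n/C$ of the open cells.

By compactness and the portmanteau theorem, every optimal schedule charges at least $n/C$ cells once $\beta$ is small enough. These schedules are finitely supported by Theorem 4.3, so each charged cell contains a burst. ∎

**Proof of Corollary 5.2.** For (i), take $T=u/2$. For small $\beta$ we may use $M=2$, so that $8u\le\kappa^2a\le18u$. Theorem 5.1 gives at least $cu$ bursts.

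For (ii), take $T=u^{2/5}$, which gives at least $cu^{1/10}$ bursts. At drift 1, $(\tau-u)/\sqrt u$ is asymptotically standard normal, where $\tau$ is the passage time on an infinite horizon. Hence $P(\tau\le u+2T)\to1/2$ as $u\to\infty$. Choose $u$ large, and then choose $\beta$ small enough that no schedule changes this probability by more than $\varepsilon/2$. ∎
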